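# Collaborative Filtering from Co-occurrence Counts Alone, with Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods for implicit feedback go back to the user log for a third moment, because the second moment fixes a latent class model only up to a rotation. But the log is binary: repeated interactions with an item are recorded once. We ask whether this changes what can be learned from the item co-occurrence matrix $X^\top X$. For three or more classes, with dense and well-spread profiles over a large catalogue, we prove that its expectation identifies the model if and only if the number of interactions of an active user is not Poisson. No anchor items are needed. A one-pass spectral algorithm has error $O(D^s/\sqrt N)$ for $N$ users and $D$ items. Here $s$ is an explicit function of the activity law and typically equals 2. For bounded activity laws that put mass on 0, 1 and 2, we prove a matching lower bound for every estimator based on $X^\top X$, once $N$ exceeds a constant times $D^3$. If at most $D^{1/4}$ well-spread items carry a constant share of the traffic, one pass typically attains the rate $\sqrt{D/N}$, which is optimal even given the whole log.

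## 1 Introduction

Many recommendation systems know only which items each user has touched. Dasgupta [1] fits a latent class model to such data in three passes, using the tensor method of [2]. The first pass forms $X^\top X$, the second forms a whitened third moment, and the third scores the users. We ask whether the first pass already determines the model.

For count data, the expected second moment does not determine it. This goes back to Chang [3]; see [4, Appendix G], and [5] for a recent treatment of admixtures. Second-order methods therefore assume anchor items [6], expansion [7] or sufficient scattering [8], each of which requires zeros in the class profiles. Guarantees for dense profiles use triples [2] or longer histories [9].

We show that discarding repeats removes the obstruction. It adds a small nonlinear term to the second moment, and an orthogonally decomposable tensor can be read from that term. To our knowledge, this gives the first recovery guarantee for dense profiles from the expected second moment. We also find the exact statistical price, which for typical activity laws is $D^4$ users.

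Several earlier ideas are related. Arora, Ge, Ma and Risteski [10] expand noisy-or moments in the coordinates $1-e^{-w}$, as we do. They treat the higher terms as error and use triples, whereas for us these terms are the signal. Chen, Song, Tao and Zhang [11] build a tensor from a Boolean Gram matrix by a different mechanism, in order to recover a random sparse factor. Nonlinearity also removes rotational freedom in $\ell_p$ rigidity [12]. Our lower bound uses two-item users as Poisson noise that hides longer records. That idea is due to Brennan, Bresler and Nagaraj [13], who treat a single uniform class when $N\gg D^3$. Several classes create a further term, which we remove by integration by parts.

The next section derives the algorithm. We then state its guarantees and give examples.

## 2 Latent Variable Model

### 2.1 Generative Model

There are $N$ independent users, $D$ items and $K\ge2$ classes. A user has class $k$ with probability $\pi_k$ and, independently, activity $n$ with probability $g_n$. The user draws $n$ independent items from the distribution $\mu_k$. The record $x\in\{0,1\}^D$ marks the items drawn at least once. We use one class per user, as do the moment identities of [1]. Those identities neglect repeated draws.

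The records are the rows of $X$. Put $G=X^\top X$, $P=\mathbb E[xx^\top]$ and $\theta=(\pi,\mu)$. The error of an estimate is

$$\operatorname{err}(\hat\theta,\theta)=\min_{\text{permutations }\Pi}\ \sum_k\big(|\hat\pi_{\Pi(k)}-\pi_k|+|\hat\mu_{\Pi(k)}-\mu_k|_1\big).$$

We assume that $g$ is known, has an exponential moment, and satisfies $\Pr[n\ge3]>0$. Let $m_j=\mathbb E[n(n-1)\cdots(n-j+1)]$, and define

$$\lambda=m_3/m_2,\qquad \gamma_j=m_j-m_2\lambda^{j-2}\quad(j\ge1),\qquad r=\inf\{j\ge4:\gamma_j\ne0\}.$$

Thus $\gamma_2=\gamma_3=0$. With $u(a)=(1-e^{-\lambda a})/\lambda$, we have near zero

$$F(a):=\mathbb E(1-a)^n=1-\gamma_1a-\frac{m_2}{\lambda}u(a)+\Gamma(a),\qquad \Gamma(a)=\sum_{j\ge4}\frac{\gamma_j(-a)^j}{j!}.$$

All $\gamma_j$ vanish exactly when $g_n\propto\lambda^n/n!$ for $n\ge1$. We then say that $g$ is of *Poisson type*. Every other law falls into one of two cases, which define the exponent $s$.

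* **Case I:** either $r=4$, or $\gamma_1=0$ and $r<\infty$. Set $s=r-2$.
* **Case II:** $\gamma_1\neq0$ and $5\le r\le\infty$. Set $s=2$.

So $s=2$ unless $m_1,\dots,m_4$ form a geometric progression.

Let $d=s+1$. For Poisson type, let $d\ge3$ be any fixed integer. The class $\Theta_B$ consists of the parameters satisfying

$$\pi_k\ge \frac1B,\qquad \frac1B\le D\mu_{ki}\le B,\qquad \frac1D\sum_i f(D\mu_{1i},\dots,D\mu_{Ki})^2\ge\frac{|f|^2}{B}\tag{1}$$

for all polynomials $f$ of degree at most $d$. Here $|f|$ is the Euclidean norm of the coefficients.

The last condition says that the items do not all lie near a low-degree hypersurface. Suppose the item vectors are drawn independently from a density with compact support in $(0,\infty)^K$, and each class is then normalized. By the law of large numbers, the conditions on $\mu$ hold for some $B$ with probability tending to one. In particular, every $\mu_{ki}$ may be within one percent of $1/D$.

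Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K,B,d$ and $g$. We always take $D$ larger than such a constant.

### 2.2 Parameter Extraction

Inclusion–exclusion gives, for $i\ne j$,

$$\begin{aligned}P_{ij}&=\sum_k\pi_k\big[m_2u(\mu_{ki})u(\mu_{kj})+\Gamma(\mu_{ki}+\mu_{kj})-\Gamma(\mu_{ki})-\Gamma(\mu_{kj})\big],\\ P_{ii}&=\sum_k\pi_k\big[\gamma_1\mu_{ki}+(m_2/\lambda)u(\mu_{ki})-\Gamma(\mu_{ki})\big].\end{aligned}\tag{2}$$

Set $y_{ik}=Du(\mu_{ki})$ and $U_{ik}=\sqrt{\pi_k}\,y_{ik}$. We work with $\vartheta=(\pi,y)$ in the box $\mathcal B=[1/B,1]^K\times[0,B]^{D\times K}$. Writing $U_i$ for the $i$th row of $U$,

$$D^2P_{ij}/m_2=\langle U_i,U_j\rangle+R_{ij}(\vartheta)\qquad(i\ne j),\tag{3}$$

where $R$ collects the $\Gamma$ terms. The first term gives $U$ up to a rotation. We find the rotation from the smaller terms.

In Case I, write $D^sR=R^{(0)}+R^{(1)}/D$, where

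$$R^{(0)}_{ij}=\beta\sum_k\pi_k\big[(y_{ik}+y_{jk})^r-y_{ik}^r-y_{jk}^r\big],\qquad\beta=\frac{(-1)^r\gamma_r}{r!\,m_2}.$$

We use this formula for $i=j$ as well.

In Case II, put $\eta_i=D^3\big(P_{ii}-\frac{m_1}{m_2}\sum_{j\ne i}P_{ij}\big)$. Expanding $u^{-1}$ in (2) gives

$$\eta_i=D^2m_1\sum_k\pi_k(1-\bar y_k)y_{ik}+D\Big(m_1+\frac{\gamma_1\lambda}2\Big)|U_i|^2+\frac{\gamma_1\lambda^2}3\sum_k\pi_ky_{ik}^3+\frac{R^{(2)}_i}{D},\tag{4}$$

where a bar denotes an average over items, and

$$R^{(2)}_i=\sum_k\pi_k\Big[\gamma_1\sum_{p\ge4}\frac{\lambda^{p-1}y_{ik}^p}{pD^{p-4}}-D^4\Gamma(\mu_{ki})\Big]-m_1D^2\sum_{j\ne i}R_{ij}.$$

Given $V\in\mathbb R^{D\times K}$, fit a polynomial of degree at most $d$ to data $(V_i,f_i)$ by least squares. Its degree-$p$ part, viewed as a symmetric tensor, has the form $D^{-1}\sum_if_iW_i^p$. The weights $W_i^p=W_i^p(V)$ rotate with $V$ and satisfy

$$\frac1D\sum_i\langle q,V_i\rangle^l\,W_i^p=\mathbf 1[l=p]\,q^{\otimes p}\qquad(q\in\mathbb R^K,\ 0\le l\le d).\tag{5}$$

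Suppose $V=UQ$, where $Q$ is orthogonal with rows $q_k$. Let $\ell=r$ in Case I and $\ell=3$ in Case II, and put

$$T^*=\sum_k\pi_k^{1-\ell/2}q_k^{\otimes\ell}.$$

Since $U_{ik}=\langle q_k,V_i\rangle$, equation (5) gives, in the two cases respectively,

$$T^*=\frac{1}{\binom r2\beta D^2}\sum_{i,j}R^{(0)}_{ij}\,W_i^2\otimes W_j^s,\qquad T^*=\frac3{\gamma_1\lambda^2D}\sum_i\big(\eta_i-R_i^{(2)}/D\big)W_i^3.\tag{6}$$

This tensor takes the place of the second pass of [1]. Its decomposition gives $Q$ and $\pi$, and hence $y$.

### 2.3 User Personalization

For a user whose record is the set $A$, the posterior probability of class $k$ is proportional to

$$\pi_k\sum_{S\subseteq A}(-1)^{|A\setminus S|}F(1-\mu_k(S)).$$

It can be evaluated from the fitted model when that user requests a recommendation.

## 3 Implementation Detail

The remainders are unknown, so we estimate them from the previous round. We fill in the missing diagonal of (3) in the same way, as in HeteroPCA [14]. The tensor is decomposed by diagonalizing a slice, a classical device [15].

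> **Algorithm 1: One-Pass Parameter Extraction**
>
> Form $\hat P=G/N$ and $\hat C=D^2\hat P/m_2$, and compute $\hat\eta$ from $\hat P$. Start with $V'=0$ and any $\vartheta'\in\mathcal B$. Repeat $\lceil\log_2N\rceil$ times:
>
> 1. Let $C'_{ij}=\hat C_{ij}-R_{ij}(\vartheta')$ for $i\ne j$, and $C'_{ii}=|V_i'|^2$. Let $VV^\top$ be a Frobenius-nearest positive semidefinite matrix of rank at most $K$. Project each row of $V$ onto the ball of radius $B$.
> 2. Compute $T$ from (6), using the weights $W(V)$. In Case I, replace $R^{(0)}_{ij}$ by $D^s(\hat C-VV^\top)_{ij}-R^{(1)}_{ij}(\vartheta')/D$ for $i\ne j$, and by $R_{ii}^{(0)}(\vartheta')$ for $i=j$. In Case II, use $\hat\eta$ and $R^{(2)}(\vartheta')$.
> 3. Among $a_l=(1,l,\dots,l^{K-1})$, $1\le l\le K^3$, choose the one for which the symmetric part of $T(I,I,a_l,\bar V,\dots,\bar V)$ has the largest minimum eigenvalue gap. Take its unit eigenvectors $\hat q_k$, signed so that $\langle\hat q_k,\bar V\rangle\ge0$.
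> 4. Set $\hat\pi_k=T(\hat q_k,\dots,\hat q_k)^{-2/(\ell-2)}$ and $\hat y_{ik}=\langle V_i,\hat q_k\rangle/\sqrt{\hat\pi_k}$. Clip to $\mathcal B$ to obtain the new $\vartheta'$, and set $V'=V$. If an operation in steps 2–4 is undefined, update only $V'$.
>
> From the final $\vartheta'=(\hat\pi,\hat y)$, output $\hat\pi$ and $\hat\mu_{ki}=u^{-1}(\hat y_{ik}/D)$.

The log is read once. Each round then costs one $D\times D$ eigendecomposition and $O(D^2)$ further operations.

### 3.1 Convergence Bound

**Theorem 1.** *Suppose $g$ is not of Poisson type. For all sufficiently large $D$, all $N$ and all $\theta\in\Theta_B$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\hat\theta,\theta)\lesssim\min\{1,D^s/\sqrt N\}.$$

*If $\hat P=P$, its iterates converge to $\theta$. Hence $P$ determines $\theta$ within $\Theta_B$, up to relabeling.*

**Theorem 2.** *Suppose $g$ is of Poisson type and $K\ge3$. For sufficiently large $B$ and $D$, there are $\theta,\theta'\in\Theta_B$ with the same $P$ and with $\operatorname{err}(\theta',\theta)\gtrsim1$.*

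The next theorem covers every function of $G$, including statistics such as triangle counts that use its fluctuations.

**Theorem 3.** *Suppose $K\ge3$, $g$ has bounded support, and $g_0g_1g_2>0$. For sufficiently large $B$ there is $C_0$ such that, for all sufficiently large $D$ and all $N\ge C_0D^3$,*

$$\inf_{\hat\theta(G)}\ \sup_{\theta\in\Theta_B}\mathbb E\operatorname{err}(\hat\theta,\theta)\asymp\min\{1,D^s/\sqrt N\}.$$

Repeats are rare in a flat catalogue, which explains this high price. Popular items lower it.

**Theorem 4.** *Suppose $m_2m_4\ne m_3^2$. Let $I$ be a known set of $H$ items, with $H$ sufficiently large. Suppose (1) holds on $I$ with $H$ in place of $D$, and that $\mu_{kj}\le B/H$ for every item $j$. For $N\ge H^5$, a polynomial-time estimator using only the rows of $G$ indexed by $I$ satisfies*

$$\mathbb E\operatorname{err}(\hat\theta,\theta)\lesssim(H^2+\sqrt D)/\sqrt N.$$

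For $H\le D^{1/4}$ this bound is $\sqrt{D/N}$. When $B$ is large and $N\ge D$, the whole log cannot improve on it. Indeed, take $I$ to have mass $1/2$ and reveal all classes and draws. One must still estimate a nearly uniform distribution on $D-H$ items from $O(N)$ draws, which has this classical rate.

All four theorems are proved in the appendix.

## 4 Examples

We report no experiments. The following laws illustrate the theorems.

**Fixed activity.** If $n\ge3$ is constant, then $m_2m_4-m_3^2=-m_2m_3\neq0$. So $s=2$, and Theorems 1 and 4 apply.

**Overdispersed activity.** For a geometric or negative binomial law, the $m_j$ are the moments of a gamma variable. Cauchy–Schwarz gives $m_2m_4>m_3^2$, and the same theorems apply.

**Short sessions.** For $n$ uniform on $\{0,1,2,3\}$, we have $s=2$ and Theorem 3 applies. The minimax error is of constant order throughout $C_0D^3\le N\le D^4$, and then decays as $D^2/\sqrt N$.

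**Nearly Poisson activity.** Let $n$ count the fixed points of a random permutation of $l\ge4$ objects. Then $m_1=\dots=m_l=1$ and $m_{l+1}=0$, so $s=l-1$. Theorem 3 applies, so each of the thresholds $D^6,D^8,\dots$ occurs.

## 5 Conclusion

Recording each interaction only once makes the second moment identify a dense latent class model, with Poisson activity as the only exception. The cost is set by the first factorial moments that depart from the Poisson pattern.

The results have three limitations. We take $g$ to be known. We do not track the dependence on $K$. The lower bound makes no claim for $N<C_0D^3$, or for activity laws outside Theorem 3.

# Appendix

## A Matrix and Tensor Norms

Write $\|\cdot\|$ for the root mean square of the entries of an array. On $\mathcal B$ we use the distance $\|\pi-\pi'\|+\|y-y'\|$, minimized over relabelings. This distance is bounded.

**Lemma 1.**

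*(a) The array $D^sR$ is bounded and Lipschitz on $\mathcal B$, uniformly in $D$. So are $R^{(0)}$, its diagonal and $R^{(1)}$ in Case I, and $R^{(2)}$ in Case II.*

*(b) We have $\sigma_K(U)\gtrsim\sqrt D$. If $V$ has rows of length at most $B$ and $\|V-UQ\|$ is below a small constant, then the weights $W^p_i(V)$ are bounded and $\|W^p(V)-W^p(UQ)\|\lesssim\|V-UQ\|$.*

*Proof.* (a) The $\Gamma$ terms in (2) are convergent power series in $y_{ik}/D$ and $y_{jk}/D$ that begin in degree $r$. Note that $r\ge s+2$ always, and $r\ge5$ in Case II. So after the stated rescalings, each entry is a function of $\pi$ and at most two rows of $y$, with bounded values and gradient. The exception is $R^{(2)}_i$, which also contains an average over $j$ of such functions. The claim follows in every case.

(b) Let $\Phi(v)$ list the monomials in $v$ of degree at most $d$. Since $y_{ik}=D\mu_{ki}+O(1/D)$ and $\pi_k\asymp1$, condition (1) bounds the least eigenvalue of $D^{-1}\sum_i\Phi(U_i)\Phi(U_i)^\top$ from below. This gives the bound on $\sigma_K(U)$. The lower bound survives rotations and small perturbations in $\|\cdot\|$, because $\Phi$ is bounded and Lipschitz on the ball. Finally, $W_i^p(V)$ is a fixed linear image of $\big(D^{-1}\sum_j\Phi(V_j)\Phi(V_j)^\top\big)^{-1}\Phi(V_i)$. ∎

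Let $E$ be the off-diagonal part of $\hat C-\mathbb E\hat C$, and let $\zeta=\hat\eta-\eta$. Using the deterministic weights $W(U)$, define

$$\epsilon=\begin{cases}D^{s-1}\|E\|+\big\|D^{s-2}\sum_{i,j}E_{ij}W_i^2\otimes W_j^s\big\|&\text{in Case I},\\[2pt] D\|E\|+D^{-1}\|\zeta\|+\big\|D^{-1}\sum_i\zeta_iW_i^3\big\|&\text{in Case II}.\end{cases}$$

Replacing $U$ by $UQ$ does not change $\epsilon$.

**Lemma 2.** $\mathbb E\epsilon^2\lesssim D^{2s}/N$.

*Proof.* Since $P_{ij}\lesssim D^{-2}$, we have $\mathbb EE_{ij}^2\lesssim D^2/N$. Since $\Pr[x_i=1\mid n]\le nB/D$, we have $\mathbb E\zeta_i^2\lesssim D^6\,\mathbb E[n^2x_i]/N\lesssim D^5/N$. Each tensor in the definition of $\epsilon$ is $D^s$ times a centered average of $N$ independent terms of size $O(n^2)$. ∎

## B Bounds on the Parameters

Consider one round. Let $\rho'$ and $\rho$ be the distances from the old and new iterates to the true $\vartheta$. Write $V=UQ+\Delta$, where the orthogonal matrix $Q$ minimizes $\|\Delta\|$. Put $w=D^{s-1}\|\Delta\|$, and define $w'$ from $V'$ in the same way.

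**Lemma 3.** $w\lesssim\epsilon+\rho'/D+w'/\sqrt D$ *and* $\rho\lesssim\epsilon+w+\rho'/D$.

*Proof. The factor.* By (3) and Lemma 1(a),

$$\|C'-UU^\top\|\lesssim\|E\|+D^{-s}\rho'+D^{-1/2}D^{1-s}w'.$$

The last term comes from the $D$ diagonal entries. Taking a nearest positive semidefinite matrix of rank at most $K$ at most doubles this error. Lemma 5.4 of [16] states that, for $U,V\in\mathbb R^{D\times K}$ and $Q$ ranging over orthogonal matrices,

$$\min_Q\|V-UQ\|_F^2\le\frac{\|VV^\top-UU^\top\|_F^2}{2(\sqrt2-1)\sigma_K(U)^2}.$$

Projecting the rows cannot increase the error, because $|U_i|\le B$. With Lemma 1(b), this proves the first inequality.

Since $\rho$ is bounded, for the second inequality we may assume that $\epsilon+w+\rho'/D$ is below a small constant.

*The tensor, Case I.* The matrix used in step 2 differs from $R^{(0)}(\vartheta)$ off the diagonal by

$$\frac{R^{(1)}(\vartheta)-R^{(1)}(\vartheta')}{D}+D^sE-D^s(V\Delta^\top+\Delta V^\top)+D^s\Delta\Delta^\top.$$

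By Lemma 1 and $s\ge2$, the contributions to $T$ are as follows.

* The matrix $R^{(0)}(\vartheta)$ gives $T^*+O(\|\Delta\|)$, by (6).
* The $R^{(1)}$ term and the error on the diagonal give $O(\rho'/D)$.
* The noise gives $O(\epsilon+D^s\|E\|\|\Delta\|)=O(\epsilon+\epsilon w)$.
* The term $V\Delta^\top+\Delta V^\top$, summed over all $i,j$, gives zero by (5). Omitting its diagonal costs $O(D^{s-2}\sum_i|\Delta_i|)=O(w)$.
* The last term gives $O(D^s\|\Delta\|^2)=O(w^2)$.

*The tensor, Case II.* Since $\sum_i\mu_{ki}=1$, we have $\bar y_k=1+O(1/D)$. Hence the entries of $\eta-R^{(2)}/D$ are $O(D)$ by (4). Changing the weights in (6) from $W(UQ)$ to $W(V)$ therefore costs $O(D\|\Delta\|)=O(w)$. Estimating the remainder costs $O(\rho'/D)$. The noise costs $O(\epsilon+\|\zeta\|\|\Delta\|)=O(\epsilon+\epsilon w)$.

In both cases, $\|T-T^*\|\lesssim\epsilon+w+\rho'/D$.

*The decomposition.* With $T^*$ and $UQ$ in place of $T$ and $V$, the matrix in step 3 is

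$$\sum_kc_k\langle q_k,a_l\rangle q_kq_k^\top,\qquad c_k=\pi_k^{1-\ell/2}(\sqrt{\pi_k}\,\bar y_k)^{\ell-3}\asymp1.$$

For $k\ne k'$, the expression $\langle c_kq_k-c_{k'}q_{k'},a_l\rangle$ is a nonzero polynomial in $l$ with at most $K-1$ roots. So some $l\le K^3$ gives distinct eigenvalues. By compactness in $(c,Q)$, the best minimum gap is bounded below by a constant.

Weyl's inequality shows that the selected $l$ also has a constant gap. The Davis–Kahan theorem then gives $|\hat q_k-q_k|\lesssim\|T-T^*\|+\|\Delta\|$ after relabeling. The signs are correct because $\sqrt{\pi_k}\,\bar y_k\gtrsim1$. Step 4 is Lipschitz near the true values and exact at them. ∎

**Proof of Theorem 1.** For large $D$, Lemma 3 gives

$$\rho+w\le C\epsilon+\tfrac12(\rho'+w').$$

Initially $\rho'+w'\lesssim D^{s-1}$. After $t$ rounds, therefore, $\rho\lesssim\epsilon+2^{-t}D^{s-1}$. Also $\operatorname{err}\lesssim\rho\lesssim1$. Lemma 2 now gives the bound. If $\hat P=P$, then $\epsilon=0$ and the iterates converge. ∎

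**Proof of Theorem 4.** Here $r=4$, so we are in Case I. That case never used $\sum_i\mu_{ki}=1$. Algorithm 1, applied to the block $I\times I$, thus gives $\mathbb E\rho^2\lesssim H^4/N$. Relabel its output to match $\theta$.

Let $\mathcal K(a,b)=1-F(a)-F(b)+F(a+b)$. This is $m_2ab$ times an analytic function equal to 1 at the origin. For $j\notin I$ and $b\in[0,B/H]^K$, put

$$\Psi(b)=\frac1{m_2}\sum_{i\in I}\hat y_i\sum_k\hat\pi_k\mathcal K(\hat\mu_{ki},b_k),\qquad t_j=\frac1{m_2}\sum_{i\in I}\hat y_i\hat P_{ij}.$$

The Jacobian of $\Psi$ is $M+O(1/H)$, where $M=H^{-1}\sum_{i\in I}\hat y_i\hat y_i^\top\operatorname{diag}(\hat\pi)$. If $\rho$ is below a small constant $c$, then $M^{-1}$ is bounded. The map

$$b\mapsto\operatorname{clip}\big(b+M^{-1}(t_j-\Psi(b))\big)$$

is then a $\frac12$-contraction of $[0,B/H]^K$. Take its fixed point as $\hat\mu_{\cdot j}$. It is found to negligible error in $O(\log(ND))$ iterations. With $\mathrm d_{ij}=\hat P_{ij}-P_{ij}$,

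$$|\hat\mu_{\cdot j}-\mu_{\cdot j}|\lesssim|t_j-\Psi(\mu_{\cdot j})|\lesssim\rho|\mu_{\cdot j}|+\Big|\sum_{i\in I}y_i\mathrm d_{ij}\Big|+\rho\sqrt H\Big(\sum_{i\in I}\mathrm d_{ij}^2\Big)^{1/2}.$$

Both $\mathbb E|\sum_iy_i\mathrm d_{ij}|^2$ and $\mathbb E\sum_i\mathrm d_{ij}^2$ are $O(\mathbb E[n^2x_j]/N)=O(|\mu_{\cdot j}|/N)$. Also $\mathbb E[H\rho^2]\lesssim1$, since $N\ge H^5$. Summing over $j$ and applying Cauchy–Schwarz bounds the expected error on $\{\rho\le c\}$ by $O((H^2+\sqrt D)/\sqrt N)$.

Finally, rescale each $\hat\mu_k$ to a probability vector, using an arbitrary one if the estimate is undefined. This at most doubles the error and makes it bounded. The event $\{\rho>c\}$ then contributes $O(\mathbb E\rho)$. ∎

## C Rotated Models

Let $K\ge3$, and fix a multiple $J$ of 3 with $J>2d$. For $k\le3$, let $\phi_k(t)\in\mathbb R^2$ be the unit vector at angle $t+2\pi k/3$. For $k>3$, let $\phi_k=0$. Then

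$$\sum_k\phi_k=0,\qquad\sum_k\phi_k\phi_k^\top=\tfrac32I.\tag{7}$$

Give item $i$ a vector $b_i\in\mathbb R^2$ and numbers $\alpha_{i1}=\alpha_{i2}=\alpha_{i3},\alpha_{i4},\dots,\alpha_{iK}$, chosen from the following grid.

* Each of the $K-2$ free numbers takes $J$ equally spaced values from $3/4$ to $5/4$.
* The length of $b_i$ takes $J$ values in $(0,1/4]$.
* The angle of $b_i$ takes the $J$ multiples of $2\pi/J$.

Use each combination $\lfloor D/J^K\rfloor$ times. Leftover items have $\alpha_{ik}=1$ and $b_i=0$. Put $z_{ik}(t)=\alpha_{ik}+\langle b_i,\phi_k(t)\rangle\in[1/2,3/2]$. We use three properties.

**(i)** Averaging over angles gives $\sum_ib_i=0$ and $\sum_iz_{ik}=D$. It also shows that $\sum_iz_{ik}^p$ does not depend on $t$ when $p<J$.

**(ii)** By (7), neither $\sum_kc_kz_{ik}$ nor $\sum_kc_kz_{ik}z_{jk}$ depends on $t$, for any constants with $c_1=c_2=c_3$.

**(iii)** No nonzero polynomial of degree at most $d$ vanishes on all rows of $z(t)$. Indeed, $(\alpha,b)\mapsto z$ is a linear isomorphism. Such a polynomial has trigonometric degree less than $J/2$ in the angle and degree less than $J$ in each other grid variable.

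Define $\theta^t$ by $\pi_k=1/K$ and $\mu^t_{ki}=u^{-1}(\tau_kz_{ik}/D)$. The scale $\tau_k(t)$ makes $\mu_k^t$ sum to one, so it solves

$$\sum_{p\ge1}\frac{(\lambda/D)^{p-1}\tau_k^p}{p}\cdot\frac1D\sum_iz_{ik}^p=1.$$

By (i), $\tau_k=1+O(1/D)$ and $\dot\tau_k=O(D^{1-J})$, where a dot denotes $d/dt$. By the symmetry of the grid, $\tau_1=\tau_2=\tau_3$, and each $\tau_k$ has period $2\pi/J$. By (iii) and compactness, $\theta^t\in\Theta_B$ for all $t$ once $B$ is large. This remains true after entrywise perturbations of $\mu^t$ of size $o(1/D)$.

Substituting into (2) and using (ii) gives, for laws not of Poisson type,

$$|\dot P_{ij}|\lesssim D^{-2-s}\quad(i\ne j),\qquad|\dot P_{ii}|\lesssim D^{-1-s}.\tag{8}$$

Here the $u$ terms vary only through $\tau$, and the $\Gamma$ terms contribute $O(D^{-r})$. The $\gamma_1$ term contributes $O(D^{-3})$, and it is present only when $s=2$.

**Proof of Theorem 2.** Now $\gamma_1=0$ and $\Gamma=0$. By (2), (ii) and periodicity, $\theta^0$ and $\theta^{2\pi/J}$ have the same $P$. By (iii), the first column of $z(2\pi/J)$ differs from every column of $z(0)$ at some grid point. Each grid point occupies a constant fraction of the items, so the two parameters are a constant distance apart. ∎

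## D Derivative of the Law of $G$

From now on, $n\le n_{\max}$ and $N\ge D^3$. We identify records with sets of at most $n_{\max}$ items, and write $i$, $ij$, $ijj'$ for sets of distinct items. Let $\mathcal E$ be the collection of sets of size 0, 1 or 2.

Call a law $p$ on records *admissible* if $p(e)\asymp D^{-|e|}$ for $e\in\mathcal E$, and the probability $p_*$ of a record outside $\mathcal E$ satisfies $p_*\gtrsim1$. Let $Y_e$ count the users whose record is $e$. Put $\nu_e=Np(e)$ and $Z_e=Y_e/\nu_e-1$.

For a function $\Lambda$ of $Y$, let $\|\Lambda\|_\circ$ be its $L^2$ norm when the $Y_e$ are independent Poisson variables with means $\nu_e$. The actual law of $Y$ has density

$$\frac{\Pr[\operatorname{Poi}(Np_*)=N-\sum_eY_e]}{\Pr[\operatorname{Poi}(N)=N]}\lesssim1$$

with respect to that product law, by Stirling's formula. Hence

$$\mathbb E_p|\Lambda|\lesssim\|\Lambda\|_\circ.\tag{9}$$

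For a signed measure $\sigma$ on records, put $\sigma_l(S)=\sum_{A\supseteq S,\,|A|=l}\sigma(A)$ and $\sigma_+=\sum_l\sigma_l$.

**Lemma 4.** *Let $p$ be admissible and $|f|\le1$. Let $\sigma$ have total mass zero, with $|\sigma(A)|\lesssim D^{-|A|}$. Suppose that, for $|S|\in\{1,2\}$ and all $l$,*

$$|\sigma_+(S)|\le aD^{-|S|},\qquad|\sigma_l(S)|\le a'D^{-|S|}.$$

*Then the derivative of $\mathbb E_pf(G)$ in the direction $\sigma$ is*

$$\mathbb E_p[f(G)\Lambda_\sigma]+O(1+a\sqrt N+a'\sqrt D),\qquad\Lambda_\sigma=N\sum_i\sum_{\substack{j<j'\\ j,j'\ne i}}\sigma_+(ijj')Z_{ij}Z_{ij'}.$$

*Moreover, $\|\Lambda_\sigma\|_\circ\lesssim\sqrt D$.*

*Proof.* The derivative is $N\sum_A\sigma(A)\,\mathbb Ef(G_{N-1}+1_A1_A^\top)$, where $G_{N-1}$ comes from $N-1$ users.

*Replacing a record by short records.* Let $\kappa_{e,l}$ equal $1$, $2-l$ or $(l-1)(l-2)/2$ according as $|e|=2$, $1$ or $0$. For $|A|=l$, summing over $e\in\mathcal E$ gives

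$$\sum_{e\subseteq A}\kappa_{e,l}1_e1_e^\top=1_A1_A^\top,\qquad\sum_{e\subseteq A}\kappa_{e,l}=1.$$

So adding the record $A$ changes both $G$ and the number of users exactly as shifting each $Y_e$, $e\subseteq A$, by $\kappa_{e,l}$ does. The shifted counts are nonnegative except with probability $O(e^{-cN/D})$. Comparing multinomial probabilities gives

$$\mathbb Ef(G_{N-1}+1_A1_A^\top)=\mathbb E\Big[f(G)\prod_{e\subseteq A}\omega_{e,l}\Big]+O(e^{-cN/D}),\qquad\omega_{e,l}=\frac{Y_e!}{(Y_e-\kappa_{e,l})!}\,\nu_e^{-\kappa_{e,l}},$$

where $\omega_{e,l}=0$ if $Y_e<\kappa_{e,l}$.

Under the Poisson law, $\omega_{e,l}$ has mean $\Pr[Y_e\ge-\kappa_{e,l}]=1-O(e^{-cN/D})$. Let $\tilde\omega_{e,l}$ be its centered version. On $\{|Z_e|\le1/2\}$, Taylor expansion gives $\omega_{e,l}=1+\kappa_{e,l}Z_e+O(Z_e^2+1/\nu_e)$. The complement has probability $O(e^{-c\nu_e})$, and always $\omega_{e,l}\le(\nu_e+Y_e)^{|\kappa_{e,l}|}$. Therefore

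$$\|\tilde\omega_{e,l}-\kappa_{e,l}Z_e\|_\circ\lesssim\nu_e^{-1},\qquad\|\tilde\omega_{e,l}\|_\circ\lesssim\nu_e^{-1/2}.\tag{10}$$

For pairs $e$, we have $\tilde\omega_{e,l}=Z_e$ exactly.

*Orthogonal expansion.* Since $Ne^{-cN/D}\lesssim1$, the derivative equals $\mathbb E[f(G)\sum_{\mathcal H}\Lambda_{\mathcal H}]+O(1)$, where

$$\Lambda_{\mathcal H}=N\sum_l\sigma_l(\cup\mathcal H)\prod_{e\in\mathcal H}\tilde\omega_{e,l}.$$

The sum is over families $\mathcal H\subseteq\mathcal E$ with $v:=|\cup\mathcal H|\le n_{\max}$. These terms are orthogonal under the Poisson law. The term with no sets is zero.

*One set.* The linear part of $\Lambda_{\{e\}}$ is $N\bar\sigma(e)Z_e$, where

$$\bar\sigma(ij)=\sigma_+(ij),\qquad\bar\sigma(i)=\sigma_+(i)-\sum_{j\ne i}\sigma_+(ij),\qquad\bar\sigma(\emptyset)=-\sum_{e\ne\emptyset}\bar\sigma(e).$$

Thus $|\bar\sigma(e)|\lesssim aD^{-|e|}$, and the linear parts have total squared norm $O(a^2N)$. By (10), the remainders contribute $O(a'^2D)$ for singletons and $O(1)$ for $e=\emptyset$.

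*Two or more sets.* There are boundedly many isomorphism types of families. Each type has $O(D^v)$ copies, and $|\sigma_l(\cup\mathcal H)|\lesssim D^{-v}$. So a type has total squared norm

$$O\Big(N^{2-|\mathcal H|}D^{\sum_{e\in\mathcal H}|e|-v}\Big).$$

If $|\mathcal H|\ge3$, the exponent of $D$ is at most $2|\mathcal H|-3$. This is clear when $v\ge3$, and otherwise $v=2$ and $\mathcal H$ contains at most one pair. The bound is then $O\big((D^3/N)(D^2/N)^{|\mathcal H|-3}\big)=O(1)$.

Two disjoint sets contribute $O(1)$. The type $\{i,ij\}$ contributes $O(a'^2D)$, by the hypothesis on $\sigma_l$. The only remaining type is $\{ij,ij'\}$. Its terms sum to $\Lambda_\sigma$, with squared norm $O(D)$. Now apply (9). ∎

## E Lower Bound

We prove Theorem 3, whose upper bound is Theorem 1. The obstacle is $\Lambda_\sigma$, which reflects the change in the covariance of $G$ under rotation. We hide it by perturbing the items at random.

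Let $\delta=D^{3/4}/\sqrt N$. Draw independent $\xi_i\in[-1,1]^2$ with density $\varrho(v)\propto(1-v_1^2)^6(1-v_2^2)^6$, and put $\tilde\xi_i=\xi_i-\bar\xi$. Define $\theta^{t,\xi}\in\Theta_B$ by $\pi_k=1/K$ and

$$\mu^{t,\xi}_{ki}=\mu_{ki}^t+\delta\langle\tilde\xi_i,\phi_k(t)\rangle/D.$$

Let $p^t$ and $p^{t,\xi}$ be the laws of a record under $\theta^t$ and $\theta^{t,\xi}$. Within class $k$, a record $A$ of size $l$ has probability

$$g_l\,l!\prod_{i\in A}\mu_{ki}+\text{a fixed polynomial in }(\mu_{ki})_{i\in A}\text{ with all terms of degree above }l.\tag{11}$$

Since $g_0g_1g_2>0$ and $\Pr[n\ge3]>0$, these laws are admissible.

**Step 1: moving the perturbation to short records.** Let $c_*=3m_2/(2K)$, and define

$$\chi^\xi(ij)=c_*D^{-2}\big(\langle\tilde\xi_i,b_j\rangle+\langle b_i,\tilde\xi_j\rangle\big),\qquad\chi^\xi(\emptyset)=-\sum_{i<j}\chi^\xi(ij),$$

with $\chi^\xi=0$ on other records. Since $\sum_ib_i=\sum_i\tilde\xi_i=0$,

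$$\sum_{j\ne i}\chi^\xi(ij)=O(D^{-2}),\qquad\chi^\xi(\emptyset)=c_*D^{-2}\sum_i\langle\xi_i,b_i\rangle.$$

So $\tilde p^{t,\xi}=p^t+\delta\chi^\xi$ is also admissible.

By (2) and (7), passing from $\theta^t$ to $\theta^{t,\xi}$ changes $P_{ij}$ by $\delta\chi^\xi(ij)+O(\delta^2D^{-2}+\delta D^{-3})$. It changes $P_{ii}$ by $O(\delta D^{-2})$. Together with (11), this shows that $\sigma=(p^{t,\xi}-\tilde p^{t,\xi})/\delta$ satisfies Lemma 4 with $a\lesssim\delta+1/D$ and $a'\lesssim1$.

Integrating along the segment between $p^{t,\xi}$ and $\tilde p^{t,\xi}$, the total variation distance between the resulting laws of $G$ is

$$O\big(\delta\sqrt D+\delta\sqrt N(\delta+1/D)\big)=O\big(C_0^{-1/2}+D^{-1/4}\big).\tag{12}$$

**Step 2: differentiating the rotation.** Fix $|f|\le1$, and put $\psi(t,\xi)=\mathbb E_{\tilde p^{t,\xi}}f(G)$. Since $\chi^\xi$ does not depend on $t$, the direction of differentiation is $\sigma=\dot p^t$. By (11), $|\sigma(A)|\lesssim D^{-|A|}$. By (8), we may take $a\lesssim D^{-s}$.

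Now sum (11) over the sets $A\supseteq S$ of size $l$, where $|S|=v$. The sum of $\prod\mu_{ki}$ over all ordered $(l-v)$-tuples of items equals 1. Only a fraction $O(1/D)$ of these tuples repeat an item or meet $S$. Also $\mu^t_{ki}=z_{ik}/D+O(D^{-2})$, and the same holds for the derivatives. Hence

$$\sigma_l(S)=\frac{g_l\,l(l-1)\cdots(l-v+1)}{KD^v}\,\frac d{dt}\sum_k\prod_{i\in S}z_{ik}+O(D^{-v-1}).$$

By (ii), we may take $a'\lesssim1/D$. For triples, (7) gives

$$\sigma_+(ijj')=\frac{m_3}{KD^3}\,b_j^\top\Sigma_ib_{j'}+O(D^{-4}),\qquad\Sigma_i=\frac d{dt}\sum_k\langle b_i,\phi_k\rangle\phi_k\phi_k^\top.$$

The $O(D^{-4})$ terms change $\Lambda_\sigma$ by $O(D^{-1/2})$ in $\|\cdot\|_\circ$. Lemma 4 therefore yields

$$\partial_t\psi=\frac{m_3N}{2KD^3}\,\mathbb E\Big[f(G)\sum_{i,j,j'\text{ distinct}}b_j^\top\Sigma_ib_{j'}\,Z_{ij}Z_{ij'}\Big]+O\Big(1+\frac{\sqrt N}{D^s}\Big).\tag{13}$$

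**Step 3: integration by parts.** Write $\chi^\xi=c_*D^{-2}L\xi$, where $L$ has rows indexed by $\mathcal E$ and has $2D$ columns. Each column sums to zero. Split $L=L_0+L_1$, where $(L_0\xi)_{ij}=\langle\xi_i,b_j\rangle+\langle b_i,\xi_j\rangle$ and the other rows of $L_0$ vanish. The entries of $L_1$ are $O(1/D)$ in rows indexed by pairs, zero for singletons, and $O(1)$ in the row $\emptyset$. With $\Omega=\operatorname{diag}(\nu_e^{-1/2})$, this gives

$$\|\Omega L_0\|_{\rm op}^2\lesssim D^3/N,\qquad\|\Omega L_1\|_F^2\lesssim D^3/N.\tag{14}$$

For a symmetric matrix $M$ indexed by $\mathcal E$, put

$$\mathcal Q(M)=Z^\top MZ-\sum_eM_{ee}Y_e/\nu_e^2.$$

A Poisson variable satisfies $\mathbb E[((Y-\nu)^2-Y)^2]=2\nu^2$. By orthogonality, it follows that $\|\mathcal Q(M)\|_\circ^2=2\|\Omega M\Omega\|_F^2$.

Let $\Sigma$ be block diagonal with blocks $\Sigma_i$. It is symmetric and has bounded operator norm. The sum in (13) is $\mathcal Q$ applied to the off-diagonal part of $L_0\Sigma L_0^\top$. The diagonal of that matrix has $O(D^2)$ nonzero entries, all bounded, so restoring it costs $O(D^3/N)$ in $\|\cdot\|_\circ$. By (14), replacing $L_0$ by $L$ costs the same. By (9), we may thus replace the sum in (13) by $\mathcal Q(L\Sigma L^\top)$.

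The multinomial likelihood depends on $\xi$ only through $\prod_e\tilde p^{t,\xi}(e)^{Y_e}$. Differentiating twice, and using the zero column sums of $L$, gives

$$\operatorname{tr}(\Sigma\nabla_\xi^2\psi)=(N\delta c_*/D^2)^2\,\mathbb E\big[f(G)\mathcal Q(L\Sigma L^\top)\big].$$

Since $N\delta^2=D^{3/2}$, equation (13) becomes

$$\partial_t\psi=\frac{m_3}{2Kc_*^2\sqrt D}\operatorname{tr}(\Sigma\nabla_\xi^2\psi)+O\Big(1+\frac{\sqrt N}{D^s}\Big).$$

Both $\varrho$ and its gradient vanish on the boundary of the square. Integrating by parts twice gives

$$\mathbb E_\xi\operatorname{tr}(\Sigma\nabla_\xi^2\psi)=\mathbb E_\xi\Big[\psi\sum_i\frac{\operatorname{tr}(\Sigma_i\nabla^2\varrho(\xi_i))}{\varrho(\xi_i)}\Big]=O(\sqrt D),$$

because $|\psi|\le1$ and the summands are independent and centered, with bounded variance. Therefore

$$\Big|\frac d{dt}\mathbb E_\xi\psi\Big|\lesssim1+\frac{\sqrt N}{D^s}.\tag{15}$$

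**Step 4: testing.** Put $t_1=c_1\min\{1,D^s/\sqrt N\}$. Consider the two laws of $G$ obtained from $\theta^{0,\xi}$ and $\theta^{t_1,\xi}$ by averaging over $\xi$. By (12) and (15), their total variation distance is at most $1/2$ when $c_1$ is small and $C_0$ and $D$ are large.

We have $D(\mu^{t_1}_{ki}-\mu^0_{ki})=z_{ik}(t_1)-z_{ik}(0)+O(t_1/D)$, and distinct columns of $z(0)$ are a constant distance apart on average. So $\operatorname{err}(\theta^{t_1},\theta^0)\gtrsim t_1$. The random perturbations move each parameter by $O(\delta)$, and $\delta/t_1\le D^{-3/4}/c_1$. For large $D$, the two families are therefore separated by a constant multiple of $t_1$.

Any estimator gives a test between the two mixtures, by choosing the nearer family. This test errs with probability at least $1/4$ under one of them. Hence the estimator has expected error $\gtrsim t_1$ at some $\theta\in\Theta_B$, which proves Theorem 3. ∎
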